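# CONVERGENCE AND NONCONVERGENCE OF THE SIMPLEX METHOD OF SPENDLEY, HEXT, AND HIMSWORTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the regular simplex method of Spendley, Hext, and Himsworth in the form that uses only the rank order of objective values, with no sufficient decrease test. We assume that the initial level set is compact, that ties favor the older vertex, and that the age limit is at least $2n-1$, as the classical choice is. For real analytic objectives in any dimension $n\ge2$, the gradients at the iterates tend to zero, and convergence is linear if a limit point has a positive definite Hessian. Analyticity cannot be weakened to infinite differentiability. For every $n\ge3$ there is a $C^\infty$ objective on which the method reflects forever while the gradient stays bounded away from zero, and for $n\ge20$ this objective can be strongly convex. Such failures are exceptional: for $C^1$ objectives the gradients tend to zero if $n=2$, and in every dimension after almost every polynomial perturbation of degree at most $n^2+n+1$.

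**Key words.** direct search methods, simplex methods, rank ordering, simple decrease, global convergence

## 1. Introduction.

In this paper we study the original simplex method, proposed by Spendley, Hext, and Himsworth in 1962 [15], for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x).$$

The method keeps a regular simplex and repeatedly reflects its worst vertex through the opposite face. When some vertex has survived more than $M$ reflections, the simplex is contracted. Every decision depends only on the rank order of objective values. The method of Nelder and Mead [14] is its direct descendant.

Lewis and Torczon [11] showed that rank order information suffices for the global convergence of pattern search. They observed that the same heuristic underlies the method of [15], and they deferred its analysis to another paper. We are not aware that this analysis appeared, or of any convergence theorem or counterexample for the unmodified method when $n\ge3$.

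The known results concern other algorithms. Yu [19] proved convergence for a version with a sufficient decrease test. Tseng [18] analyzed a broad class of simplex methods under such a test, and Cao, Hu, and Wang [2] obtained complexity bounds for a regular simplex method that uses one. These tests require numerical values of $f$. For rank-based methods of the Nelder–Mead type there are positive results in dimensions one and two [9, 10], and there are the examples of McKinnon [12], in which the simplex collapses.

Two things keep the pattern search analysis of [11, 17] from applying. First, a pattern search method reduces its step only after examining a set of steps known to contain a direction of descent. The simplex method contracts because of the age of a vertex, and a vertex can grow old even when $f$ is linear. We show that this effect is transient. The reflections sort the vertices so that each new vertex is asymptotically the best one, and late contractions occur only where the gradient is small.

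Second, the iterates of a pattern search method lie on a lattice, so only finitely many improvements are possible at a fixed step length. For $n\ge3$ the reflections of a regular simplex generate no lattice. We prove a substitute (Theorem 3.8): an analytic function cannot decrease steadily along an arbitrarily long bounded path built from finitely many affine moves. This result is not specific to simplices.

Together these facts give global convergence for analytic objectives, with a linear rate at nondegenerate minimizers (Theorem 3.1). For objectives that are merely smooth, the loss of the lattice is fatal. We construct $C^\infty$ objectives, strongly convex when $n\ge20$, on which the simplex tumbles forever at a fixed size, far from any stationary point (Theorem 4.1). As a by-product, the theorem of [10] that Nelder–Mead simplices shrink to diameter zero on strictly convex functions of two variables fails in every higher dimension (Theorem 4.2).

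**Notation.** Norms of vectors are Euclidean. We write $L(x)=\{y: f(y)\le f(x)\}$, $g=\nabla f$, and $g_k=g(x_k)$. The letters $c$ and $C$, and the constants implied by $O(\cdot)$, are positive and independent of the iteration $k$.

## 2. The simplex method.

Algorithm 1 states the method in its usual form for numerical minimization [1, 15]. The vertices carry labels $0,\dots,n$ and are ranked by objective value. Of two vertices with equal values, the one created earlier ranks better, and any remaining tie is broken by label.

**Algorithm 1.** The simplex method of Spendley, Hext, and Himsworth.

Let a regular simplex $S_0$ with edge length $\Delta_0$, a factor $\theta\in(0,1)$, and an integer $M$ be given. Set the age of every vertex to zero.

For $k=0,1,\dots$,

a) Let $x_k$ be the best vertex of $S_k$.

b) If some vertex has age greater than $M$, *contract*. Replace each vertex $v$ by $x_k+\theta(v-x_k)$, set $\Delta_{k+1}=\theta\Delta_k$, and reset all ages to zero.

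c) Otherwise *reflect*. Let $v_j$ be the worst vertex, leaving out the newest vertex if iteration $k-1$ was a reflection. Replace $v_j$ by
$$v_j'=\frac2n\sum_{i\ne j}v_i-v_j, \tag{1}$$
which receives label $j$ and age zero. Increase the other ages by one, and set $\Delta_{k+1}=\Delta_k$.

Leaving out the newest vertex is the rule of [15] that keeps the method from undoing its last step. The point (1) is the mirror image of $v_j$ in the opposite facet.

**Standing Hypotheses.**

1. $n\ge2$ and $M\ge2n-1$.
2. $f$ is continuously differentiable on $\mathbf R^n$, and $L(x_0)$ is compact.

The classical age limit is $1.65n+0.05n^2$. It exceeds $2n-1$ by $0.05(n-3.5)^2+0.3875$, so its integer part is admissible for every $n$.

LEMMA 2.1. *The point $x_k$ is a vertex of $S_{k+1}$. Consequently $f(x_{k+1})\le f(x_k)$ and $\|x_{k+1}-x_k\|\le\Delta_k$. If iterations $k,\dots,k+M+1$ are all reflections, then $f(x_{k+M+1})<f(x_k)$.*

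*Proof.* At least two vertices are eligible for reflection, so the best one is never chosen, and a contraction fixes it. Under the last hypothesis, $x_k$ must have been reflected before its age exceeded $M$. It had therefore ceased to be the best vertex, which requires a strictly lower value. □

We will also describe the method by moving frames. Fix a regular simplex $\Sigma$ with unit edges and a vertex at the origin. Let $A_k$ be a similarity that maps $\Sigma$ onto $S_k$ with $A_k(0)=x_k$. If iteration $k$ is a reflection, then
$$A_{k+1}=A_ka_k,\qquad a_k\in\mathcal A, \tag{2}$$
where $\mathcal A$ is the finite set of isometries that map $\Sigma$ onto one of its $n+1$ mirror images.

## 3. Convergence analysis.

The Standing Hypotheses are in force throughout this section. Our main positive result is the following.

THEOREM 3.1. *Suppose $f$ is real analytic on $\mathbf R^n$. Then the iterates of Algorithm 1 satisfy*
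$$\lim_{k\to\infty}\Delta_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\|g(x_k)\|=0. \tag{3}$$
*If some limit point $x_*$ of $\{x_k\}$ has a positive definite Hessian, then $\|x_k-x_*\|\le C\kappa^k$ for some $\kappa<1$.*

Without analyticity we have two further results.

THEOREM 3.2. *If $n=2$, then (3) holds. For any $n\ge2$, let $\mathcal P$ be the space of polynomials of degree at most $n^2+n+1$. For Lebesgue almost every $P\in\mathcal P$, conclusion (3) holds for every run of Algorithm 1 on $f+P$ whose initial level set is compact.*

The proofs proceed in four steps.

1. We show that every iteration is a step of steep descent for the mean of the vertex values, up to a small error.
2. We show that the gradient is small whenever a late contraction occurs.
3. We conclude that (3) holds whenever there are infinitely many contractions.
4. We show that the method cannot reflect forever.

Only the last step needs more than the Standing Hypotheses.

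### 3.1. Steep descent.

All vertices lie in a compact convex set $K$, the convex hull of the points within $\Delta_0$ of $L(x_0)$. Put
$$\omega(t)=t+\sup\{\|g(x)-g(y)\|: x,y\in K,\ \|x-y\|\le t\},\qquad \omega_k=\omega(\Delta_k).$$
Then $\omega(t)\to0$ as $t\to0$, and $\omega(\lambda t)\le(1+\lambda)\omega(t)$. Every vertex $v$ of $S_k$ or $S_{k+1}$ satisfies
$$f(v)=f(x_k)+g_k^T(v-x_k)+O(\Delta_k\omega_k). \tag{4}$$

Let $\bar f_k$ be the mean of $f$ over the vertices $v_0,\dots,v_n$ of $S_k$. Define $u^k\in\mathbf R^{n+1}$ by $u_i^k=(f(v_i)-\bar f_k)/\Delta_k$. On the space of vectors with zero sum, let
$$(T_ju)_j=-u_j,\qquad (T_ju)_i=u_i+\tfrac2nu_j\quad(i\ne j).$$
This is the orthogonal reflection in the hyperplane $u_j=0$. It describes the effect of (1) on the centered values of a linear function.

PROPOSITION 3.3. *We have $\|u^k\|=\|g_k\|/\sqrt2+O(\omega_k)$. If iteration $k$ is a contraction, then $u^{k+1}=u^k+O(\omega_k)$. If it reflects label $j$, then*
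$$u^{k+1}=T_ju^k+O(\omega_k)\qquad\text{and}\qquad u_j^k\ge\max_iu_i^k-O(\omega_k).$$
*In both cases,*
$$\bar f_{k+1}\le\bar f_k-c\Delta_k\|g_k\|+C\Delta_k\omega_k. \tag{5}$$

*Proof.* A regular simplex with centroid $s$ and edge length $\Delta$ satisfies $\sum_i(v_i-s)(v_i-s)^T=\frac12\Delta^2I$. The formulas for $\|u^k\|$ and $u^{k+1}$ now follow from (4).

The bound on $u_j^k$ needs proof only if iteration $k-1$ was a reflection. Let $a$ be the value discarded at that iteration, and let $b$ be the largest of the $n$ values retained. Then $b$ is the value reflected at iteration $k$. At least $n-1$ of the retained vertices were eligible at iteration $k-1$, so their values are at most $a'=\min(a,b)$. By (1) and (4), the newest vertex has value at most
$$\tfrac2n\big(b+(n-1)a'\big)-a+O(\Delta_k\omega_k)\le\tfrac2nb+\big(1-\tfrac2n\big)a'+O(\Delta_k\omega_k)\le b+O(\Delta_k\omega_k).$$
This proves the bound.

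Finally, up to $O(\Delta_k\omega_k)$, a reflection lowers the mean by $\frac2n\Delta_ku_j^k$, and a contraction lowers it by $-(1-\theta)\Delta_k\min_iu_i^k$. For a vector with zero sum, both $\max_iu_i$ and $-\min_iu_i$ are at least $\|u\|/(n+1)$. This gives (5). □

### 3.2. The gradient at a contraction.

We first treat the linear case, for a process that has been running for an infinitely long time.

LEMMA 3.4. *Let $z^t$, $t\le0$, be nonzero vectors with zero sum. Suppose $z^{t+1}=T_{j_t}z^t$ for $t<0$, where $j_t$ is the label of a largest entry of $z^t$. Then every label occurs among any $2n$ consecutive $j_t$.*

*Proof.* Up to a common additive constant, a step replaces the largest value $y_j$ by $y'=\frac2n\sum_{i\ne j}y_i-y_j$ and keeps the others. Consider
$$\Phi(y)=\sum_{i<l}|y_i-y_l|.$$
Since $\sum_{i\ne j}(y_j-y_i)=\sum_{i\ne j}(y_i-y')$, the step increases $\Phi$ by exactly
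$$2\sum_{i\ne j}\max(y'-y_i,0)\ge0. \tag{6}$$

We claim that (6) vanishes at every step. Let $\hat z$ denote $z$ sorted in decreasing order, and let $\Psi$ be the map that applies $T_0$ to a sorted vector and sorts the result. Then $\hat z^{t+1}=\Psi(\hat z^t)$. The map $\Psi$ preserves norms. It is nonexpansive, because $T_0$ is orthogonal and sorting is nonexpansive.

Fix $t<0$ and $\varepsilon>0$. By compactness there are $a<b\le t$ with $\|\hat z^a-\hat z^b\|<\varepsilon$. Applying $\Psi^{t-a}$ gives $\|\hat z^t-\Psi^{b-a}\hat z^t\|<\varepsilon$. Hence
$$\Phi(\Psi\hat z^t)\le\Phi(\Psi^{b-a}\hat z^t)\le\Phi(\hat z^t)+C\varepsilon,$$
which proves the claim. Thus each new value is at most every retained value.

Now suppose some label $i$ is avoided for $2n$ consecutive steps. Shift the values so that their minimum at the start of these steps is zero. Then $y_i\ge0$, at most $n$ values are positive, and no new value is positive. After $n$ steps, therefore, no value is positive. The values are never all equal, so one of them is then negative.

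In each of the next $n$ steps the new value is negative, while the discarded value is at least $y_i\ge0$. We end with $n+1$ negative values in addition to $y_i$, which is impossible. □

The next estimate is the analog of the bound on the gradient at unsuccessful iterations of a pattern search method [5].

PROPOSITION 3.5. *There exists $C$ such that $\|g_k\|\le C\omega_k$ whenever iteration $k$ is a contraction.*

*Proof.* Otherwise there are contraction iterations $k\to\infty$ along which $\omega_k/\|g_k\|\to0$. For each fixed $s\ge0$ we have $\Delta_{k-s}\le\theta^{-s}\Delta_k$. So $\omega_{k-s}$ and $\|g_{k-s}-g_k\|$ are both $o(\|g_k\|)$.

Pass to a diagonal subsequence along which, for every $s$, the vectors $u^{k-s}/\|g_k\|$ converge, and the type and label of iteration $k-s$ are eventually constant. By Proposition 3.3 the limits have norm $1/\sqrt2$. A contraction leaves the limit unchanged, and a reflection applies $T_j$ at a largest entry.

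No two contractions are consecutive, so deleting them leaves a sequence that satisfies the hypotheses of Lemma 3.4. But iteration $k$ is a contraction and $M+1\ge2n$. So the preceding $2n$ iterations are reflections that avoid some label, a contradiction. □

COROLLARY 3.6. *If there are infinitely many contractions, then (3) holds.*

*Proof.* We have $\Delta_k\to0$, and $\liminf\|g_k\|=0$ by Proposition 3.5. Also $\bar f_k$ converges, since $f(x_k)$ converges and $\bar f_k-f(x_k)=O(\Delta_k)$.

We finish with a standard argument, as in [17]. Suppose $\limsup\|g_k\|>2\eta>0$. Then there are arbitrarily late pairs $k<l$ with $\|g_k\|>2\eta$, $\|g_l\|<\eta$, and $\|g_i\|\ge\eta$ for $k\le i<l$. Uniform continuity of $g$ gives a fixed $\delta>0$ with
$$\delta\le\|x_l-x_k\|\le\sum_{i=k}^{l-1}\Delta_i.$$
For late pairs, (5) then yields $\bar f_k-\bar f_l\ge c\eta\delta/2$. This contradicts the convergence of $\bar f_k$. □

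### 3.3. A substitute for the lattice.

We use two standard facts about the ring of germs of holomorphic functions at a point of $\mathbf C^d$ [8]. It is Noetherian. Moreover, by Krull's theorem, every ideal $I$ equals $\bigcap_s(I+\mathfrak m^s)$, where $\mathfrak m$ is the maximal ideal.

The following lemma is a weak form of a theorem of Cartan [3]. Estimates of this kind are familiar from the study of Bautin ideals [6].

LEMMA 3.7. *Let $\varphi_1,\dots,\varphi_N$ be holomorphic on an open ball $\Omega\subset\mathbf C^d$ with center $\zeta_0$. There exist $C$ and a neighborhood $U$ of $\zeta_0$ with the following property. If $\psi$ is bounded and holomorphic on $\Omega$, and its germ at $\zeta_0$ lies in the ideal $I$ generated by the $\varphi_i$, then*
$$|\psi(\zeta)|\le C\Big(\sup_\Omega|\psi|\Big)\max_{i\le N}|\varphi_i(\zeta)|\qquad(\zeta\in U).$$

*Proof.* Let $E$ be the space of such $\psi$, with the supremum norm. Membership in $I+\mathfrak m^s$ is a linear condition on finitely many Taylor coefficients. By Krull's theorem, $E$ is therefore a Banach space.

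Let $E_s$ consist of those $\psi\in E$ with $|\psi|\le s\max_i|\varphi_i|$ at all points of $\Omega$ within $1/s$ of $\zeta_0$. These sets are closed, convex, and symmetric, and their union is $E$. By Baire's theorem one of them contains a ball about zero. □

We also use Birkhoff's recurrence theorem [7]. It says that if $T$ is a continuous map of a nonempty compact metric space into itself, then there are a point $\sigma$ and integers $l_i\to\infty$ with $T^{l_i}\sigma\to\sigma$.

THEOREM 3.8. *Let $\mathcal A$ be a finite set of affine maps of $\mathbf R^n$, let $\mathcal K$ be a compact set of invertible affine maps, and let $N_0\ge1$. Let $F$ be real analytic on $\mathbf R^n\times\mathbf R$, and let $\tau$ range over a compact interval. Consider finite sequences $A_0,\dots,A_J\in\mathcal K$ with $A_{k+1}=A_ka_k$, $a_k\in\mathcal A$, such that for some $\tau$ the numbers $b_k=F(A_k(0),\tau)$ satisfy*
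$$b_{k+1}\le b_k\qquad\text{and}\qquad b_{k+N_0}<b_k$$
*whenever these are defined. Then the lengths $J$ of all such sequences are bounded.*

*Proof.* Suppose there are arbitrarily long sequences. To position $k$ of a sequence attach the *state* $(A_k,\tau,a_k,a_{k+1},\dots)$, padding the list of moves arbitrarily after the sequence ends. States lie in a compact metrizable product space.

Let $X$ be the set of limits of states whose remaining length $J-k$ tends to infinity. Then $X$ is nonempty and compact. It is mapped into itself by the continuous shift
$$(A,\tau,a_0,a_1,\dots)\mapsto(Aa_0,\tau,a_1,\dots).$$
Choose a recurrent point $\sigma=(A,\tau_0,a_0,a_1,\dots)\in X$, and put $y_l=Aa_0\cdots a_{l-1}(0)$, with $y_0=A(0)$. The $y_l$ lie in a compact set, and $\liminf_{l\to\infty}\|y_l-y_0\|=0$.

For affine maps $h$, define
$$\varphi_l(h,\tau)=F(h(y_0),\tau)-F(h(y_l),\tau).$$
The function $F$ extends holomorphically to a complex neighborhood of any compact set. So there is one complex ball $\Omega$ about $(\mathrm{id},\tau_0)$ on which all the $\varphi_l$ are holomorphic, with $\sup_\Omega|\varphi_l|\le C\|y_l-y_0\|$.

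The ideal generated by the germs of all the $\varphi_l$ is generated by $\varphi_1,\dots,\varphi_N$ for some $N\ge N_0$. Apply Lemma 3.7, and choose $l>N$ with $y_l$ sufficiently close to $y_0$. We obtain
$$|\varphi_l|\le\tfrac12\max_{i\le N}|\varphi_i|\quad\text{near }(\mathrm{id},\tau_0). \tag{7}$$

Since $\sigma\in X$, there is an actual state, at position $k$ of some sequence, that is as close to $\sigma$ as we please. We may require that at least $l$ steps remain and that its next $l$ moves are those of $\sigma$. Put $h=A_kA^{-1}$, and let $\tau$ be the parameter of that sequence. Then $(h,\tau)$ is near $(\mathrm{id},\tau_0)$, and $\varphi_i(h,\tau)=b_k-b_{k+i}$ for $i\le l$. Consequently
$$\varphi_l(h,\tau)\ge b_k-b_{k+N}=\max_{i\le N}|\varphi_i(h,\tau)|>0,$$
which contradicts (7). □

### 3.4. The proofs of Theorem 3.1 and Theorem 3.2.

*Proof of Theorem 3.1.* Suppose there are only finitely many contractions. After the last one, the frames $A_k$ have a fixed scale and $A_k(0)\in L(x_0)$, so they lie in a compact set. By (2) and Lemma 2.1 they contradict Theorem 3.8, with $F(x,\tau)=f(x)$ and $N_0=M+1$. Corollary 3.6 now gives (3).

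Let $x_*$ be a limit point with a positive definite Hessian. By (3) it is stationary, so it is a strict local minimizer. The values $f(x_k)$ decrease to $f(x_*)$ and the steps tend to zero. Hence the iterates eventually cannot leave any given small ball about $x_*$, and $x_k\to x_*$.

Here $\omega(t)=O(t)$, so Proposition 3.5 gives $\|x_k-x_*\|\le C\Delta_k$ at late contractions. Near $x_*$, the difference $f(x)-f(x_*)$ is comparable to $\|x-x_*\|^2$. The monotonicity of $f(x_k)$ therefore extends this bound, with a larger $C$, to all late iterations.

The function
$$F(z,\tau)=\tau^{-2}\big(f(x_*+\tau z)-f(x_*)\big)$$
extends analytically to $\tau=0$. During a late string of reflections with edge length $\tau\le\Delta_0$, the frames $z\mapsto(A_k(z)-x_*)/\tau$ are isometries in a fixed compact set. Theorem 3.8 bounds the lengths of all these strings by one constant. So $\Delta_k$ decreases geometrically, and so does the bound $C\Delta_k$ on $\|x_k-x_*\|$. □

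*Proof of Theorem 3.2.* By Corollary 3.6, we need only exclude an infinite string of reflections.

If $n=2$, then (1) has integer coefficients, so the vertices of such a string lie on a translated lattice. Only finitely many of them lie in $L(x_0)$, contrary to Lemma 2.1. This is the argument of [17].

In general, put $N=n^2+n+1$, and suppose a run on $f+P$ ends in an infinite string of reflections. For large $k$, the points $x_{k+i(M+1)}$, $0\le i\le N$, are distinct by Lemma 2.1. They have the form $A_k(p_i)$, where the $p_i$ are determined by finitely many moves from $\mathcal A$.

Along a subsequence the $p_i$ are fixed and $A_k$ tends to an invertible map $A$. The values at the iterates converge, so
$$(f+P)(Ap_i)=(f+P)(Ap_0),\qquad i=1,\dots,N. \tag{8}$$

Fix distinct points $p_0,\dots,p_N$. Polynomials in $\mathcal P$ can take arbitrary values at $N+1$ distinct points, so the equations (8) have full rank with respect to $P$. Invertible affine maps form a manifold of dimension $N-1$. Hence the solutions $(A,P)$ of (8) form a $C^1$ manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ has measure zero. Only countably many tuples $(p_i)$ can arise, which completes the proof. □

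## 4. Counterexamples.

We now show that Theorem 3.1 does not extend to all smooth objectives, even under strong convexity.

THEOREM 4.1. *Let $n\ge3$ and $M\ge2n-1$, and let $S_0$ be any regular simplex. There is a $C^\infty$ function $f$ with compact level sets for which Algorithm 1 never contracts and $\inf_k\|g(x_k)\|>0$. If $n\ge20$, then $f$ can be chosen strongly convex.*

No ties occur in these runs, and every new vertex is strictly better than the second worst vertex of the preceding simplex. So the examples also defeat variants that contract when a reflection fails to give simple decrease.

A simpler form of the construction gives the following result.

THEOREM 4.2. *For every $n\ge3$ there are a strongly convex $C^\infty$ function and a regular initial simplex for which the Nelder–Mead method, as specified in [10], accepts a reflection at every iteration. All its simplices are congruent, and their vertices stay bounded away from the minimizer.*

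The plan is to find a branching family of reflection sequences whose vertices all lie on one level set. We then choose a branch on which every vertex is isolated, and break the ties with a small perturbation.

### 4.1. Chains that never return.

A finite or infinite word in the labels $0,\dots,n$ is *reduced* if consecutive letters differ. Reflecting the vertices of $S_0$ in the order given by a word produces a *chain* of simplices. The finite reduced words form a tree, and each nonempty word *creates* one vertex, at its last step.

The next lemma is a version of the classical fact that chains of regular simplices do not close up [4, 16].

LEMMA 4.3. *Let $n\ge3$. Distinct reduced words create distinct points, none of which is a vertex of $S_0$. For every $R$ there exists $\varepsilon(R)>0$ such that points created by distinct words at distance at most $R$ in the tree are more than $2\varepsilon(R)$ apart.*

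*Proof.* We first show that a discarded vertex $y$ never reappears along a reduced word. Put $a=2/n$, and choose a prime $p$ for which the $p$-adic absolute value $Q=|a|_p$ exceeds 1. Reflecting label $j$ changes the barycentric coordinates of $y$ by
$$\lambda_j\mapsto-\lambda_j,\qquad\lambda_i\mapsto\lambda_i+a\lambda_j\quad(i\ne j).$$
Count the step that discards $y$ as the first. By induction, after $t$ steps the coordinate last reflected has absolute value $Q^{t-1}$, and all the others have absolute value $Q^t$. So $y$ is not a vertex.

Given two distinct words, one of them is not a prefix of the other. The path in the tree from that word to the other begins by discarding the vertex which that word created. This proves the first assertion, including the case in which the other word is empty. The second follows because paths of length at most $R$ give only finitely many configurations up to isometry. □

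PROPOSITION 4.4. *Let $n\ge3$. Let $B_0$ and $B_1$ be words of equal length with different first letters, all of whose concatenations are reduced. Then there is an infinite concatenation whose chain has the following property.*

*Let $\varepsilon>0$, and let $f_0\in C^\infty$ vanish at every vertex of the chain that is eventually discarded. Then there exists $f\in C^\infty$, with $\|f-f_0\|_{C^2}\le\varepsilon$, whose values at these vertices are positive and strictly decreasing in the order in which they are discarded. At all other vertices of the chain, $f=f_0$.*

*Proof.* We use a counting argument of the kind found in [13]. Let $b$ be the length of the blocks. The finite concatenations form a binary tree. Say that a node *owns* the vertices created during its last block, and that the root owns the vertices of $S_0$.

Enumerate the vertices owned by all nodes as $y_1,y_2,\dots$, and put $L_i=i+5$. Choose a punctured ball $D_i$ about $y_i$, of radius at most $\varepsilon(2bL_i)$, that contains no vertex owned by a node of depth less than $L_i$. By Lemma 4.3, among the descendants $L_i$ levels below a given node, at most one owns a vertex in $D_i$.

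Call a node *good* if neither it nor any of its ancestors owns a vertex in any $D_i$. Let $N_k$ be the number of good nodes of depth $k$. Then $N_0=1$ and
$$N_k\ge2N_{k-1}-\sum_{i:\,L_i\le k}N_{k-L_i}.$$
Since $\sum_{i\ge1}(2/3)^{L_i-1}=3(2/3)^5<1/2$, induction gives $N_k\ge\frac32N_{k-1}$. By König's lemma there is an infinite branch of good nodes. The vertices of its chain are distinct, and each is isolated from the others.

List the discarded vertices of this chain in the order in which they are discarded. For the $i$th, choose a compactly supported $C^\infty$ function $\psi_i$ that equals 1 there and vanishes at all other vertices of the chain. Take
$$f=f_0+\sum_i\eta_i\psi_i,$$
where $\eta_1>\eta_2>\cdots>0$ and $\eta_i\|\psi_i\|_{C^{i+2}}\le2^{-i}\varepsilon$. □

### 4.2. A bounded family of chains with bounded ages.

Let $r=3$ and $n\ge3$, or let $r=4$ and $n\ge20$. Put $m=n+1-r$. Write the vertices of $S=S_0$, in the order of their labels, as
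$$v_0,\dots,v_{r-1},\ w_1,\dots,w_m.$$
We call $v_0,\dots,v_{r-1}$ the *core*.

The word $G=(r,r+1,\dots,n)$ replaces each $w_t$ in turn by a new vertex $w_{m+t}$. Call the resulting simplex $S'$. The reversed word $\bar G$ leads from $S'$ back to $S$. Let $V$ consist of the core together with $w_1,\dots,w_{2m}$.

For $i=0,1$, let $H_i$ be the hyperplane of the facet of $S$ opposite $v_i$. For $2\le i<r$, let $H_i$ be the hyperplane of the facet of $S'$ opposite $v_i$. Let $\Gamma$ be the group generated by the reflections $R_i$ in these $r$ mirrors, and put $Z=\bigcap_iH_i$. Our blocks are
$$B_0=(0,1,G,2,\dots,r-1,\bar G),\qquad B_1=(1,0,G,2,\dots,r-1,\bar G). \tag{9}$$

We record one computation. Let $\lambda_i$ be the barycentric coordinate in $S$ of a core vertex. By (1), the numbers $\beta_t=\lambda_i(w_{m+t})$ satisfy $\beta_t=\frac2n(1+\beta_1+\dots+\beta_{t-1})$. Therefore
$$\beta_t=\tfrac2n\big(1+\tfrac2n\big)^{t-1},\qquad 1\le t\le m. \tag{10}$$

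PROPOSITION 4.5. *Every concatenation of the blocks (9) is reduced. In its chain, no vertex survives more than $2n-1$ reflections, and every vertex lies in $\Gamma V$. The mirrors have linearly independent normals, so $Z$ is nonempty, and $Z$ contains no point of $V$.*

*Proof.* Consecutive letters are distinct by inspection. Each block has length $2m+r\le2n-1$ and contains every label. Successive occurrences of a label are at most $2m+r+1$ positions apart. This gives the bound on survival.

Let $\gamma\in\Gamma$. Reflecting label $i\in\{0,1\}$ in the labeled simplex $\gamma S$ gives $\gamma R_iS$. Reflecting label $i\in\{2,\dots,r-1\}$ in $\gamma S'$ gives $\gamma R_iS'$. The words $G$ and $\bar G$ lead from $\gamma S$ to $\gamma S'$ and back, through simplices with vertices in $\gamma V$. Thus all vertices lie in $\Gamma V$, and each block creates an image of each point of $V$. A point of $V\cap Z$ would be fixed by $\Gamma$ and so would be created repeatedly, contrary to Lemma 4.3.

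Place the origin at the centroid of the core. Each $w_t$ is equidistant from the core vertices, so it is orthogonal to them. The same is then true of the centroids $s$ and $s'$ of $S$ and $S'$, and $\|s\|=\|s'\|\ne0$.

The normals of the mirrors are $v_i-s$ for $i=0,1$ and $v_i-s'$ for $i\ge2$. In a linear relation among them, the components along the core force all coefficients to be equal. So a nontrivial relation would give $2s+(r-2)s'=0$.

If $r=3$, this contradicts $\|s\|=\|s'\|\ne0$. If $r=4$, it would give $\lambda_0(s)+\lambda_0(s')=2\lambda_0(0)=\frac12$. But by (10),
$$\lambda_0(s)+\lambda_0(s')=\frac{1+(1+2/n)^m}{n+1}<\frac{1+e^2}{21}<\frac12.\qquad\square$$

### 4.3. A strongly convex function that ties all the vertices.

PROPOSITION 4.6. *If $r=4$ and $n\ge20$, there is a strongly convex, $\Gamma$-invariant function $f_0\in C^\infty$ that vanishes on $V$.*

*Proof.* Here $m=n-3$. Let $J$ be the isometry from $S$ onto $S'$ that exchanges $v_0$ with $v_2$ and $v_1$ with $v_3$, and that sends $w_t$ to $w_{2m+1-t}$ for $t\le m$. It reverses the chain from $S$ to $S'$, so the same formula holds for all $t\le2m$. Thus $J$ is an involution that preserves $V$ and permutes the mirrors. Choose $o\in Z$ fixed by $J$.

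The reflection that exchanges $v_0$ and $v_1$ also permutes the mirrors and fixes $o$. Consequently the four core vertices have a common distance from $o$, and a common distance $\rho>0$ from $Z$.

Divide $V$ into *classes*: the core, and each $w_t$ by itself. For each class we will find a smooth, convex, $\Gamma$-invariant function that is constant on that class and strictly smaller on the rest of $V$.

*The core.* Use $\operatorname{dist}(x,Z)^2$. Let $\Pi$ be the orthogonal projection onto the span of the normals, so that $\operatorname{dist}(x,Z)=\|\Pi(x-o)\|$. The vector $\Pi(x-o)$ depends linearly on the four barycentric coordinates that vanish on $H_0,\dots,H_3$. These coordinates are $(1,0,0,0)$ at $v_0$, $(0,1,0,0)$ at $v_1$, and $(\beta_t,\beta_t,0,0)$ at $w_{m+t}$. So
$$\Pi(w_{m+t}-o)=\beta_t\big(\Pi(v_0-o)+\Pi(v_1-o)\big).$$
By (10), $\beta_t\le\frac2ne^{2-8/n}$. This bound decreases for $n\ge8$ and is less than $\frac12$ at $n=20$. Hence $\operatorname{dist}(w_{m+t},Z)<\rho$. Applying $J$ gives the same inequality for $w_1,\dots,w_m$.

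*The points $w_t$.* Put $c_i=2i-m-1$, and take any $d\in\mathbf R^m$ with $\sum_ic_id_i=0$. Let $\mu_1=0$ and $\mu_{i+1}=\mu_i-\frac2nd_i$. Define an affine function $\ell$ by its values on $S$:
$$\ell(v_0)=\ell(v_1)=0,\qquad\ell(v_2)=\ell(v_3)=\mu_{m+1},\qquad\ell(w_i)=\mu_i+d_i\quad(i\le m).$$
These values sum to $\frac1n\sum_ic_id_i=0$, so the mean of $\ell$ over $S$ is $\mu_1$. By induction using (1), the mean after $i$ reflections is $\mu_{i+1}$, and
$$\ell(w_{m+i})=\mu_{i+1}-d_i.$$
In particular, $\ell(s)=\ell(v_0)=\ell(v_1)$ and $\ell(s')=\ell(v_2)=\ell(v_3)$. The gradient of $\ell$ is thus orthogonal to all four normals, and $\ell$ is $\Gamma$-invariant.

Given $t\le m$, let $e_t$ be the $t$th coordinate vector, and choose
$$d=e_t-\alpha\,(\operatorname{sign}c_i)_{i\le m},\qquad\alpha=c_t\Big/\sum_i|c_i|.$$
Then $\sum_ic_id_i=0$. Since $\sum_i|c_i|\ge(m^2-1)/2$, we have $|\alpha|\le2/(m+1)\le\frac19$. It follows that $d_t\ge\frac89$, that $|d_i|\le\frac19$ for $i\ne t$, and that $\sum_i|d_i|<3$.

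Any two of the $\mu_i$ therefore differ by at most $6/n\le0.3$. Hence $\ell(w_t)\ge\mu_t+\frac89$, while $\ell\le\mu_t+0.3+\frac19$ on the rest of $V$. For $t>m$, compose these functions with $J$.

*Assembly.* After shifting and scaling, each class $Y$ has a smooth convex invariant function $q_Y$ that equals $0$ on $Y$ and is at most $-1$ on $V\setminus Y$. Let $\chi\in C^\infty(\mathbf R)$ be convex and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi(0)=1$. Let $\delta_Y$ be the common value of $\|y-o\|^2$ on $Y$, and take $\delta>\max_Y\delta_Y$. Then
$$f_0(x)=\|x-o\|^2-\delta+\sum_Y(\delta-\delta_Y)\,\chi(q_Y(x))$$
is invariant, vanishes on $V$, and satisfies $\nabla^2f_0\succeq2I$. □

### 4.4. The proofs of Theorem 4.1 and Theorem 4.2.

*Proof of Theorem 4.1.* If $n\ge20$, take $r=4$ and the function $f_0$ of Proposition 4.6. It is strictly convex and vanishes at more than one point, so its minimum is negative.

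Otherwise take $r=3$, choose $o\in Z$, and set
$$f_0(x)=\prod_\delta\big(\|x-o\|^2-\delta\big),$$
where $\delta$ runs over the distinct values of $\|y-o\|^2$ for $y\in V$. These values are positive by Proposition 4.5.

In either case $f_0$ is coercive and vanishes on $\Gamma V$, and its gradient is nonzero on its compact zero set. Apply Proposition 4.4 to the blocks (9). For small $\varepsilon$, the resulting $f$ is coercive, and its gradient is bounded away from zero on $\Gamma V$. In the first case it is also strongly convex.

Every vertex of the chosen chain is eventually discarded. In each simplex, the vertex to be discarded next is strictly the worst, and it is not the newest because the word is reduced. No age exceeds $2n-1\le M$. Algorithm 1 therefore follows the chain forever. □

*Proof of Theorem 4.2.* Let $v_0,\dots,v_n$ be the vertices of $S_0$, and use the blocks $(0,1,2)$ and $(1,0,2)$. The vertices $v_3,\dots,v_n$ never move. Their centroid $o$ lies on every mirror used, so all the other vertices lie on the sphere about $o$ through $v_0$. The fixed vertices lie strictly inside this sphere.

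Let $f_0(x)=\|x-o\|^2-\|v_0-o\|^2$. If $n=3$, then $o=v_3$; in this case add a small smooth term, supported near $o$, that moves the minimizer off $v_3$. Apply Proposition 4.4 with $\varepsilon$ small. The resulting $f$ is strongly convex, and its minimizer is at a positive distance from the set of vertices.

At each step the vertex to be discarded is the worst. Its reflection is worse than the fixed vertices, and strictly better than the vertex to be discarded next. In this situation the Nelder–Mead method accepts the reflected point (1) without attempting an expansion. □

## 5. Concluding remarks.

Rank ordering supplies the simplex method with steep descent, and in the long run the age rule calls for contraction only where the gradient is small. What the method lacks, in comparison with pattern search, is a guarantee that it will contract at all. In the plane a lattice provides that guarantee. In higher dimensions analyticity provides it, while smoothness and strong convexity in general do not.

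Some convention on ties is necessary in Theorem 3.1. If ties could be broken arbitrarily, the polynomial $f_0$ of §4.4 would itself be a counterexample.

Several questions remain. We have not decided whether a strongly convex counterexample exists for $3\le n\le19$. The constants in Proposition 3.5 and Theorem 3.8 come from compactness arguments, so we obtain no explicit complexity bound. Finally, Theorem 3.8 allows any finite set of affine moves, provided the frames remain in a compact set of invertible maps. Extending it to frames that degenerate would bring the full Nelder–Mead method within its reach.

## REFERENCES

[1] M. J. Box, D. Davies, and W. H. Swann, *Non-Linear Optimization Techniques*, ICI Monograph No. 5, Oliver & Boyd, Edinburgh, 1969.

[2] L. Cao, W. Hu, and J. Wang, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

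[3] H. Cartan, *Idéaux de fonctions analytiques de n variables complexes*, Annales Scientifiques de l'École Normale Supérieure, 61 (1944), pp. 149–197.

[4] T. J. Dekker, *On reflections in Euclidean spaces generating free products*, Nieuw Archief voor Wiskunde (3), 7 (1959), pp. 57–60.

[5] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM Journal on Optimization, 14 (2003), pp. 567–583.

[6] J.-P. Françoise and Y. Yomdin, *Bernstein inequalities and applications to analytic geometry and differential equations*, Journal of Functional Analysis, 146 (1997), pp. 185–205.

[7] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, 1981.

[8] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, Englewood Cliffs, 1965.

[9] J. C. Lagarias, B. Poonen, and M. H. Wright, *Convergence of the restricted Nelder–Mead algorithm in two dimensions*, SIAM Journal on Optimization, 22 (2012), pp. 501–532.

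[10] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright, *Convergence properties of the Nelder–Mead simplex method in low dimensions*, SIAM Journal on Optimization, 9 (1998), pp. 112–147.

[11] R. M. Lewis and V. Torczon, *Rank ordering and positive bases in pattern search algorithms*, Tech. Rep. 96-71, ICASE, NASA Langley Research Center, 1996; revised 1998.

[12] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM Journal on Optimization, 9 (1998), pp. 148–158.

[13] J. S. Miller, *Two notes on subshifts*, Proceedings of the American Mathematical Society, 140 (2012), pp. 1617–1622.

[14] J. A. Nelder and R. Mead, *A simplex method for function minimization*, The Computer Journal, 7 (1965), pp. 308–313.

[15] W. Spendley, G. R. Hext, and F. R. Himsworth, *Sequential application of simplex designs in optimisation and evolutionary operation*, Technometrics, 4 (1962), pp. 441–461.

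[16] S. Świerczkowski, *On chains of regular tetrahedra*, Colloquium Mathematicum, 7 (1959), pp. 9–10.

[17] V. Torczon, *On the convergence of pattern search algorithms*, SIAM Journal on Optimization, 7 (1997), pp. 1–25.

[18] P. Tseng, *Fortified-descent simplicial search method: a general approach*, SIAM Journal on Optimization, 10 (1999), pp. 269–288.

[19] W.-C. Yu, *The convergence property of the simplex evolutionary techniques*, Scientia Sinica, Special Issue of Mathematics, 1 (1979), pp. 68–77.
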